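\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\prob}{\mathbb P}
\newcommand{\esp}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}

\title{Real-Time Control of Regime-Switching Ergodic Constrained Markov Decision Processes:\\ The Achievable Region up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite, average cost, constrained Markov decision process whose transition kernel is selected by a hidden irreducible Markov chain with transition matrix $I+Q$. If this regime were observed, the attainable state-action frequencies would form the polytope of the usual linear program. We determine which frequencies remain attainable when it is hidden, up to a constant factor in $Q$ and an additive error $O(\ep\log(e/\ep))$, where $\ep$ is the largest switching probability. We assume that the kernels are distinct, that every deterministic policy is irreducible in every regime, and that each regime has stationary probability at least a constant times $\ep\log(e/\ep)$.

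The answer is an explicit system of multiplicative inequalities. It is necessary for every controller, and with a different constant it is sufficient for a finite state controller that knows the model. The constants depend on the kernels, but not on $Q$, the costs or the constraints. It follows that for any fixed, strictly feasible problem with $Q=\ep G$, the least tracking loss is either $O(\ep\log(1/\ep))$ or $\Theta(\ep^{1-1/r})$ for an integer $r\ge2$. If the linear program has $L$ constraints and a unique solution, then $r\le L+2$, and this bound is attained. In an example with a small transmission quota, keeping the action probabilities near those of the optimal stationary randomized policy is worse than optimal by a power of $\ep$.
\end{abstract}

\section{Introduction}

The subject of this paper is the best performance that any real-time controller can attain on a constrained Markov decision process (MDP) whose dynamics jump at unobserved times.

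\paragraph{Regime-switching constrained MDP.}
Let $S$ be a finite state space, $\mathcal U_x$ the finite action set at $x\in S$, and $\Z$ the set of state-action pairs. The \emph{regime} $\theta_n\in\{1,\dots,M\}$, $M\ge2$, is an exogenous Markov chain with transition matrix $I+Q$, where $Q=(q_{ij})$ is an irreducible generator with stationary distribution $\pi$. Put
\[
\ep=\max_i|q_{ii}|\le1,\qquad \Lambda=\log(e/\ep),\qquad \eta=\ep\Lambda .
\]
Given the past, the regime $\theta_n=i$ and the pair $Z_n=(X_n,u_n)=z$, the next state has law $A^i(\cdot\mid z)$, independently of the future regimes. The initial law is arbitrary.

A \emph{controller} draws $u_n$ from a distribution determined by $(X_0,u_0,\dots,X_n)$ and its private randomness. It does not observe the regime. For functions $c,\beta_1,\dots,\beta_L$ of $(i,z)$ with values in $[-1,1]$, let $V(Q,\gamma)$ be the infimum over controllers of
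\begin{equation}\label{eq:problem}
\limsup_{N\to\infty}\frac1N\sum_{n<N}\esp\, c(\theta_n,Z_n)
\quad\text{subject to}\quad
\limsup_{N\to\infty}\frac1N\sum_{n<N}\esp\,\beta_l(\theta_n,Z_n)\le\gamma_l,\quad l\le L .
\end{equation}
Since $\beta_l$ may depend on the regime, this covers quality of service requirements imposed separately in each regime.

\paragraph{Objectives.}
Krishnamurthy and V\'azquez Abad \cite{KV} designed constant step size policy gradient algorithms to track the optimal randomized policy of a time-varying constrained MDP. They observed a tradeoff between bias and tracking ability, and closed by pointing to optimal policies that jump according to a slow Markov chain. This leaves a basic question. How much of the tracking loss is due to the algorithm, and how much is unavoidable?

For a fixed MDP, one object settles all constrained problems: the polytope of achievable state-action frequencies \cite{Alt,Put}. Our objective is the corresponding object for a hidden switching regime. The exact problem is partially observed, with a continuum of belief states. Nor is it enough to study the unconstrained problem at the optimal Lagrange multiplier of the linear program. Sec.~\ref{sec:case} gives an example in which that problem has no tracking loss, although the constrained problem does.

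\paragraph{Summary of main results.}
We assume distinct kernels and irreducibility under every policy (Assumption~\ref{as:main}). There are three contributions.

\medskip\noindent\textbf{\emph{1. The achievable region.}}
Let $\mu_i(z)$ be the long-run frequency of $\{\theta_n=i,Z_n=z\}$. We define a system of \emph{guard inequalities} for $\mu$. Every controller satisfies them at rates $\kappa Q$, once $\ep$ is added to its frequencies. Conversely, any point of the usual polytope that satisfies them at rates $KQ$, and has entries at least $K\eta$, is realized exactly and almost surely by a finite state controller (Theorem~\ref{thm:main}). The constants $\kappa,K$ do not depend on $Q$ or $\mu$.

For two regimes and entries in $[\ep,1]$, the system is
\begin{equation}\label{eq:two}
q_{ij}\,\mu_i(z)^2\le\mu_j(z)\,\max\{\mu_i(w):A^1(\cdot\mid w)\ne A^2(\cdot\mid w)\},\qquad i\ne j,\ z\in\Z .
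\end{equation}
With more regimes it involves paths of switches, and it accounts for the risk created by the exploratory actions themselves.

\medskip\noindent\textbf{\emph{2. The optimal constrained cost.}}
If no regime has probability below a constant times $\eta$, adding the guard inequalities to the linear program brackets $V(Q,\gamma)$, uniformly over costs and constraints (Theorem~\ref{thm:cost}). For a fixed strictly feasible problem with $Q=\ep G$, the tracking loss is $O(\eta)$ or $\Theta(\ep^{1-1/r})$ with $r$ an integer (Theorem~\ref{thm:exp}). No nondegeneracy is needed. If the linear program has a unique solution, a finite $r$ is at most $L+2$ (Corollary~\ref{cor:L}).

\medskip\noindent\textbf{\emph{3. The form of randomization matters.}}
In a fixed MDP, a stationary randomized policy is equivalent to a mixture of deterministic policies. Under hidden switching this fails. For a transmitter with quota $\gamma\in[\sqrt\ep\,\Lambda,1/4]$, the optimal loss has order $\gamma\sqrt\ep$. Every controller whose transmission probability stays $O(\gamma)$ loses at least order $\sqrt{\gamma\ep}$ (Proposition~\ref{prop:case}).

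\paragraph{Context. Known and unknown models.}
The outer bound holds for controllers that know the kernels and $Q$, and therefore for all learning algorithms. The controller in the inner bound uses the model. When costs and constraints are observed, Proposition~\ref{prop:free} removes this requirement for strictly attainable specifications, but it gives no bound on the learning time.

\section{Problem Formulation and Discussion}

This section states the main theorem, describes the controller, and reviews related work.

\subsection{Occupation Measures}

Let $D_{ij}=\{z:A^i(\cdot\mid z)\ne A^j(\cdot\mid z)\}$ be the set of pairs that distinguish $i$ from $j$.

\begin{assumption}\label{as:main}
$D_{ij}\neq\emptyset$ for $i\ne j$. For each $i$, every deterministic stationary policy induces an irreducible chain under $A^i$.
\end{assumption}

The assumption is in force throughout. Unless stated otherwise, $C$ and $O(\cdot)$ denote constants that depend only on the kernels. Inequalities and maxima of arrays are entrywise, and distances are in $\ell_1$.

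The \emph{achievable region} $\cR(Q)$ is the set of limit points, over all controllers, of the arrays $N^{-1}\sum_{n<N}\prob(\theta_n=i,Z_n=z)$. It is contained in
\[
\cP(Q)=\Big\{\mu\ge0:\ \sum_{i,z}\mu_i(z)=1,\quad
\sum_u\mu_j(y,u)=\sum_{i,z}\mu_i(z)A^i(y\mid z)(I+Q)_{ij}\ \ \forall j,y\Big\},
\]
the region of a controller that observes the regime. Every $\mu\in\cP(Q)$ has $\sum_z\mu_i(z)=\pi_i$.

Identify a deterministic policy $d$ with its set of pairs, and let $\nu^{i,d}$ be its stationary law on $\Z$ under $A^i$. It is positive exactly on $d$. The convex hull $P_i$ of the $\nu^{i,d}$ is the set of stationary laws of randomized stationary policies under $A^i$ \cite[Sec.~8.8]{Put}. Define the frozen polytope
\[
\cP_0=\{\mu:\mu_i\in\pi_iP_i\text{ for all }i\}.
\]
It does not change when $Q$ is multiplied by a positive scalar.

\begin{lemma}\label{lem:near}
Every point of $\cP(Q)$ is within $C\ep$ of $\cP_0$, and conversely.
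\end{lemma}

\begin{proof}
Fix one stationary policy for each regime. Let $B_i$ be its state transition matrix under $A^i$, and $s_i$ the invariant law of $B_i$. If $\mu$ is a stationary law of the switching system under these policies, the state marginal $x_i$ of $\mu_i$ has mass $\pi_i$ and satisfies $\|x_i(I-B_i)\|\le2\ep$. Moreover,
\[
x_i-\pi_is_i=x_i(I-B_i)(I-B_i+\mathbf 1s_i)^{-1}.
\]
The inverse is bounded over the compact set of stationary policies, so $\mu$ is within $C\ep$ of the point of $\cP_0$ given by the same policies. Every point of either polytope arises from such a family of policies.
\end{proof}

\subsection{Guard Inequalities and the Main Theorem}

A \emph{path} from $i$ to $j$ is a sequence of distinct regimes $i=i_0,\dots,i_p=j$ with all $q_{i_{k-1}i_k}>0$. The trivial path, $p=0$, is allowed. For a function $f$ on $\Z$, write $f(D)=\max_{w\in D}f(w)$.

\begin{definition}
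A positive array $\mu$ belongs to $\cC(Q)$ if for every $(i,z)$ there is a \emph{witness} $f:\Z\to(0,1]$ with $f(z)=1$ such that
\begin{equation}\label{eq:guard}
\mu_i(z)\,f(w)\prod_{k=1}^p\frac{q_{i_{k-1}i_k}}{f(D_{i\,i_k})}\le\mu_j(w)
\end{equation}
for every $w\in\Z$, every $j$ and every path from $i$ to $j$.
\end{definition}

To interpret \eqref{eq:guard}, consider the fraction $\mu_i(z)$ of time spent using $z$ in regime $i$. Let $f(w)$ be the rate at which $w$ is sampled during that time. A switch to $i_k$ goes unnoticed for about $1/f(D_{i\,i_k})$ steps. The product is then roughly the chance that the regime has travelled along the path unnoticed. The left side is the resulting unintended use of $w$ in regime $j$, and it must fit within $\mu_j(w)$.

For $M=2$ and entries in $[\ep,1]$, eliminating $f$ gives \eqref{eq:two}. Indeed, it suffices to take $f(w)=\min\{1,\mu_i(w)/\mu_i(z)\}$ at the most frequent pair of $D_{12}$, and $f$ very small at the other pairs $w\ne z$.

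\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main} there are constants $\kappa>0$, depending only on $M$ and $|\Z|$, and $K<\infty$, depending only on the kernels, such that the following hold for every $Q$.
\begin{enumerate}
\item[(a)] If $m\in\cR(Q)$, then $m+\ep\in\cC(\kappa Q)$, where $\ep$ is added to each entry.
\item[(b)] If $\mu\in\cP(Q)\cap\cC(KQ)$ and $\mu\ge K\eta$, then some finite state controller satisfies
\[
\frac1N\sum_{n<N}\mathbf 1\{\theta_n=i,Z_n=z\}\to\mu_i(z)\quad\text{a.s., for all }i,z .
\]
Its number of internal states is polynomial in $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
1. Part (b) gives sample path constraints, as considered in \cite{KV}.

2. The logarithm in (b) reflects the cost of detection. If actions do not affect transitions, every array with entries in $[K\ep,1]$ lies in $\cC(KQ)$. Yet the best filter for a slow chain observed in noise errs with frequency of order $\ep\log(1/\ep)$ \cite{KZ}.
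\end{remark}

The two parts are proved in Secs.~\ref{sec:outer} and~\ref{sec:inner}. The following properties will be used repeatedly.

\begin{lemma}\label{lem:cone}
The set $\cC(Q)$ is closed under positive scaling and entrywise maxima, and it grows when the rates $q_{ij}$, $i\neq j$, are decreased. It contains the constant arrays if these rates are at most $1$. If $\mu\in\cC(Q)$ and $\mu\le s\mu'\le B\mu$ for some $s>0$ and $B\ge1$, then $\mu'\in\cC(Q/B^2)$.
\end{lemma}

\begin{proof}
Scaling and monotonicity are immediate. For a maximum, use the witness of the array that is larger at $(i,z)$. For a constant array, use $f\equiv1$.

For the last claim, take $s=1$ and divide the witness by $B$ at all pairs other than $z$. The inequalities with $p=0$ still hold. For $p\ge1$, the left side of \eqref{eq:guard} is multiplied by at most $B\cdot B^p\cdot B^{-2p}\le1$.
\end{proof}

\subsection{User's Guide}\label{sec:guide}

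The controller of Theorem~\ref{thm:main}(b) operates as follows.

\medskip\noindent\emph{Input.} The kernels, $Q$, the target $\mu$, and a set point
\[
\xi\in\mathcal B:=\{\xi\in\cP(Q):|\xi-\mu|\le\mu/2\}.
\]
Sec.~\ref{sec:fix} chooses $\xi$ so that the controller has no bias. Put $\rho=K^{-1/2}$, and let $n_0$ be a sufficiently large constant times $\Lambda$, rounded up.

\medskip\noindent\emph{Step 0. Preparation.} Let $\xi^0$ be the Euclidean projection of $\xi$ on $\cP_0$. Using a fixed triangulation of $P_i$, write
\[
\xi^0_i=\pi_i\sum_d\lambda_{i,d}\,\nu^{i,d}
\]
with probability weights $\lambda_{i,d}$ that are continuous in $\xi$. With $f^{i,z}$ the witnesses of $\mu\in\cC(KQ)$, put
\[
f^{i,d}=\max\Big\{K\eta,\ \max_{z\in d}f^{i,z}\Big\}.
\]

\noindent\emph{Step 1. Identification.} Choose actions uniformly for $n_0$ steps. Let $i$ be the regime whose kernel is closest to the empirical kernel.

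\medskip\noindent\emph{Step 2. Policy selection.} Draw $d$ with probability $\lambda_{i,d}$. Put $f=f^{i,d}$ and $g=\rho f$.

\medskip\noindent\emph{Step 3. Operation.} Whenever no inspection is in progress, make a \emph{decision}. With probability $g(w)$, for each $w\in\Z$, begin an inspection of $w$. With the remaining probability, apply $d$ for one step.

To inspect $w=(x,u)$, follow $d$ except for taking action $u$ at $x$, and record the states $y_1,y_2,\dots$ that follow $w$. The inspection \emph{passes} at the first $s\ge1$ such that
\[
\prod_{k\le s}A^j(y_k\mid w)\le\frac12\prod_{k\le s}A^i(y_k\mid w)\qquad\text{for all }j\text{ with }w\in D_{ij}.
\]
If it has not passed after $n_0$ samples, it raises an \emph{alarm}.

\medskip\noindent\emph{Step 4. Restart.} Return to Step 1 after an alarm. Also return to Step 1 after each time step of Step 3, independently with probability $\ep$. We call this second mechanism the \emph{timer}.

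\medskip
The memory consists of $i$, $d$, the current task, and transition counts bounded by $n_0$.

\subsection{Discussion of Other Approaches in Literature}

The model is a constrained version of the hidden-mode MDP of \cite{CYZ}. Switching limits of stochastic approximation algorithms are derived in \cite{YKI}. Estimation of a slow chain without control is studied in \cite{KZ} and, more recently, \cite{PN}.

For nonstationary constrained MDPs, \cite{DL,WGS} give worst-case episodic bounds on regret and violation in terms of variation budgets. Algorithms for bandits with a hidden switching state appear in \cite{Hong,Zhou,Jin}. These results do not describe which frequencies a given system can attain.

The closest work on achievable regions concerns independent ON/OFF Markov channels. Inner and outer bounds are given in \cite{LN}, and a description as a limit of linear programs in \cite{JMMM}. For related restless bandits, \cite{GMS} approximates the total reward within a constant factor, which does not resolve a loss that vanishes with $\ep$. The frequencies of memoryless policies in partially observed MDPs are described in \cite{MM}. Theorem~\ref{thm:main} covers arbitrary memory and an arbitrary irreducible switching graph.

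Several ingredients are borrowed. Hiding a change in an unexplored window is the idea behind the square root lower bound of \cite{GM}. Our outer bound applies it recursively, along paths of regimes and on several time scales. Inspections are sequential probability ratio tests \cite{Wald}, used sparsely as in data-efficient change detection \cite{BV}; see also \cite{DS}. Witnesses are computed by an argument in the style of Knuth's generalization of Dijkstra's algorithm \cite{Knuth}.

\section{Outer Bound by Cutting and Pasting Regime Paths}\label{sec:outer}

The frozen phantoms of \cite{KV} paste together pieces of the observed trajectory. Here we keep the observed trajectory and paste a different regime path under it.

Fix a controller and a sequence of horizons $N$ along which its frequencies converge to $m$. Fix a regime $i$. Say that $(i,w)$ \emph{occurs} in a time interval if $(\theta_s,Z_s)=(i,w)$ for some $s$ in it. Taking the upper limit along the fixed horizons, define
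\[
U(w,\tau)=\limsup\frac1N\sum_{n<N}\prob\big((i,w)\text{ occurs in }[n,n+\tau)\big).
\]
This is increasing and subadditive in $\tau$, and $U(w,1)=m_i(w)$. Shifting the interval by a fixed amount does not change it. For a path from $i$, abbreviate $q_k=q_{i_{k-1}i_k}$ and $D_k=D_{i\,i_k}$.

\begin{lemma}\label{lem:paste}
Take a path from $i$ to $j$ of length $p\ge1$, and positive integers $\tau_1,\dots,\tau_p$ and $\tau\le\tau_p$. Let $H=1+\sum_k\tau_k$, and suppose $\ep(H+\tau)\le1/2$. Then for every $w$,
\begin{equation}\label{eq:paste}
U(w,\tau)\le\ep(H+\tau)+2\sum_{k=1}^p\sum_{v\in D_k}U(v,\tau_k)+\frac{2\tau\,m_j(w)}{\prod_kq_k\tau_k}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $n\ge H$ and let $W=[n,n+\tau)$. Let $\Omega_0$ be the event that the regime is $i$ throughout $[n-H,n+\tau)$. For $\ell\in\prod_k\{1,\dots,\tau_k\}$, put
\[
s_k=n-\ell_k-\dots-\ell_p,\qquad J_k=[s_k,s_{k+1})\ \ (k<p),\qquad J_p=[s_p,n+\tau).
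\]
Thus $|J_k|\le2\tau_k$. Let $\Omega_\ell$ be the event that the regime is $i$ on $[n-H,s_1)$ and $i_k$ on $J_k$ for every $k$. These events are disjoint, and
\[
\prob(\Omega_\ell)\ge\prob(\theta_{n-H}=i)(1-\ep)^{H+\tau}\prod_kq_k\ge\tfrac12\prob(\Omega_0)\prod_kq_k .
\]

Let $E_\ell$ be the event that $w$ is used in $W$ and that, for every $k$, no pair of $D_k$ is used in $J_k$. The history up to time $n-H$ has the same law given $\Omega_0$ as given $\Omega_\ell$. Along a trajectory in $E_\ell$, every later transition up to the end of $W$ has the same probability under both regime paths. Hence $E_\ell$ has the same conditional probability given either event, and
\[
\prob(\Omega_\ell\cap E_\ell)\ge\tfrac12\,\prob(\Omega_0\cap E_\ell)\prod_kq_k .
\]
A union bound gives
\[
\prob(\Omega_0\cap E_\ell)\ge\prob((i,w)\text{ occurs in }W)-\ep(H+\tau)-\sum_k\sum_{v\in D_k}\prob((i,v)\text{ occurs in }J_k).
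\]
By disjointness, $\sum_\ell\prob(\Omega_\ell\cap E_\ell)\le\sum_{s\in W}\prob(\theta_s=j,Z_s=w)$. Averaging over the $\prod_k\tau_k$ values of $\ell$, and then over $n$, gives \eqref{eq:paste}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mu=m+\ep$, fix $(i,z)$, and put $t=\mu_i(z)\in[\ep,2]$. Assume $\kappa\le1/(144M)$.

\emph{Step 1: The largest candidate witness.} Define the monotone continuous map
\begin{equation}\label{eq:T}
(Tf)(w)=\min\Big\{1,\ \min_{\text{paths from }i}\frac{\mu_{i_p}(w)}{t}\prod_{k=1}^p\frac{f(D_k)}{\kappa q_k}\Big\}.
\end{equation}
If $f\ge\ep/t$, every factor in the product is at least $1$, so $Tf\ge\ep/t$. The iterates of $T$ started at the constant $1$ therefore decrease to a fixed point $f\ge\ep/t$. It suffices to show that $f(z)=1$.

Call $v$ \emph{rare} if $f(v)\le2\kappa$. Suppose $f(w)<1$ and a nontrivial path attains the minimum in \eqref{eq:T}. Keeping only one factor of the product gives $f(w)\ge(\ep/t)f(D_k)/(\kappa\ep)$, so
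\begin{equation}\label{eq:order}
f(D_k)\le2\kappa f(w)\qquad\text{for all }k .
\end{equation}
Thus every pair in $D_k$ is rare and has a smaller value of $f$ than $w$.

\emph{Step 2: A recursion.} Let $\tau_v=\lceil16\kappa/f(v)\rceil$. For rare $v$,
\[
\tau_vf(v)\le18\kappa,\qquad \ep\tau_v\le18\kappa t .
\]
For $w$ and its path as in \eqref{eq:order}, take $\tau_k=\min_{v\in D_k}\tau_v$ and any $\tau\le\tau_w$. Then $\tau\le\tau_p$ and $\ep(H+\tau)\le36M\kappa t\le1/2$. Also
\[
m_{i_p}(w)\le\mu_{i_p}(w)=t f(w)\prod_k\frac{\kappa q_k}{f(D_k)},\qquad \tau_kf(D_k)\ge16\kappa .
\]
Lemma~\ref{lem:paste} therefore yields
\begin{equation}\label{eq:rec}
U(w,\tau)\le36M\kappa t+2M|\Z|\max_{v\text{ rare},\ f(v)<f(w)}U(v,\tau_v)+\frac{\tau f(w)\,t}{8}.
\end{equation}
If instead $w$ is rare and the trivial path attains its minimum, then
\[
U(w,\tau_w)\le\tau_wm_i(w)\le\tau_wf(w)t\le18\kappa t .
\]
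Induction over the rare pairs in increasing order of $f$ now gives $U(v,\tau_v)\le C_0\kappa t$ for every rare $v$, where $C_0$ depends only on $M$ and $|\Z|$.

\emph{Step 3: Conclusion.} Suppose $f(z)<1$. The trivial path contributes the value $1$ at $z$, so the minimizing path is nontrivial. By \eqref{eq:rec} with $\tau=1$,
\[
m_i(z)\le\big(36M\kappa+2M|\Z|C_0\kappa+\tfrac18\big)t\le t/2
\]
when $\kappa$ is small in terms of $M$ and $|\Z|$. Since $t=m_i(z)+\ep$, this forces $t\le2\ep$ and hence $f\ge1/2$. That contradicts \eqref{eq:order}.
\end{proof}

\section{Inner Bound by a Finite State Controller}\label{sec:inner}

This section proves Theorem~\ref{thm:main}(b). The constants $C$ below do not depend on $K$, which is chosen large at the end. The hypothesis gives
\begin{equation}\label{eq:floor}
\ep\le\eta\le\rho^2\mu_j(w)\le\rho^2\qquad\text{for all }j,w .
\end{equation}
For large $K$ we have $\sum_wg(w)\le1/2$ and, by Lemma~\ref{lem:near}, $\xi^0\le2\mu$.

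Fix $(i,d)$, and let $f=f^{i,d}$ and $t_{i,d}=\min_{z\in d}\mu_i(z)$. Since $\pi_i\lambda_{i,d}\nu^{i,d}\le2\mu_i$,
\begin{equation}\label{eq:weight}
\pi_i\lambda_{i,d}\le Ct_{i,d}.
\end{equation}
We have $f=1$ on $d$. For every path from $i$ to $j$ and every $w$,
\begin{equation}\label{eq:guardd}
t_{i,d}\,f(w)\prod_k\frac{Kq_k}{f(D_k)}\le\mu_j(w).
\end{equation}
Indeed, if $f(w)=f^{i,z}(w)$ for some $z\in d$, this follows from \eqref{eq:guard} at rates $KQ$ and from $f\ge f^{i,z}$. Otherwise $f(w)=K\eta\le\mu_j(w)$, and all the other factors are at most $1$.

\subsection{Inspections and Stretches}

For a suitable $n_0=O(\Lambda)$, the following facts hold when the regime is held at $j$.

\begin{enumerate}
\item[(F1)] Identification returns $j$ with probability at least $1-\ep$, from any initial state. Under uniform actions, each pair is sampled at least $n_0/C$ times except with probability exponentially small in $n_0$. Hoeffding's inequality then applies to each row of the kernel.

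\item[(F2)] Any inspection, or the remainder of one, lasts at most $C\Lambda$ steps in expectation. It takes at most $n_0$ samples, and hitting times under $d$ have bounded means.

\item[(F3)] If $w\notin D_{ij}$, a fresh inspection of $w$ has expected duration at most $C$ and raises an alarm with probability at most $\ep^2$. Its samples are i.i.d.\ with law $A^i(\cdot\mid w)$. Markov's inequality for the square root of the likelihood ratio bounds the probability of not passing by sample $s$ by $\sqrt2M\chi^s$. Here $\chi<1$ is the largest value of $\sum_y\sqrt{A^i(y\mid v)A^{j'}(y\mid v)}$ over $j'\ne i$ and $v\in D_{ij'}$.

\item[(F4)] If $w\in D_{ij}$, a fresh inspection of $w$ raises an alarm with probability at least $1/2$. Each passing sequence is at most half as likely under $j$ as under $i$.
\end{enumerate}

A \emph{phase} is one execution of Step 3. A \emph{stretch} is a maximal interval of a phase on which the regime is constant. Let
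\[
b_i=1-(1-\ep)(1+q_{ii})\in[\ep,2\ep].
\]

\begin{lemma}\label{lem:stretch}
In a phase with parameters $(i,d)$, put $T_i=1/b_i$ and $T_j=C(1/g(D_{ij})+\Lambda)$ for $j\ne i$. Conditionally on the past at the start of a stretch in regime $j$:
\begin{enumerate}
\item[(a)] its expected length is at most $T_j$;
\item[(b)] it is followed in the same phase by a stretch in regime $j'$ with probability at most $q_{jj'}T_j$;
\item[(c)] the expected number of uses of $w$ in it is at most $C(f(w)T_j+\Lambda)$.
\end{enumerate}
If it is the first stretch of the phase and $j=i$, its expected length is at least $1/b_i-1$, and the expected number of uses of $w$ is
\begin{equation}\label{eq:first}
\nu^{i,d}(w)/b_i+O\big(1+\rho f(w)/b_i\big).
\end{equation}
\end{lemma}

\begin{proof}
An inspection already in progress accounts for at most $C\Lambda$ steps in expectation, by (F2).

Let $j\ne i$. Disabling the timer and holding the regime at $j$ can only prolong the stretch. By (F4), the expected number of decisions up to an alarm is at most $2/g(D_{ij})$, and the expected number of fresh inspections of pairs in $D_{ij}$ is at most $2$. For $w\notin D_{ij}$, the expected number of inspections of $w$ is at most $2g(w)/g(D_{ij})$. Now (F2) and (F3) give (a). They also give (c) for $w\notin d$, since such a pair is used only in its own inspections. For $w\in d$, (c) follows from (a) because $f(w)=1$.

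For $j=i$, a switch or the timer ends the stretch with probability $b_i$ at each step, which gives (a). The expected number of decisions is at most $1/b_i$, so (F3) gives (c). In both cases (b) follows from (a), because each step of the stretch is followed by regime $j'$ with probability $q_{jj'}$.

In a first stretch with $j=i$, an alarm has probability at most $\ep^2/b_i\le\ep$. By lack of memory, alarms reduce the expected length by at most $\ep/b_i\le1$. A pair $w\notin d$ is used at most $Cg(w)/b_i$ times in expectation, which is \eqref{eq:first}. For $w\in d$, take a bounded solution $h$ of the Poisson equation
\[
\mathbf 1\{z=w\}-\nu^{i,d}(w)=h(x)-\sum_yA^i(y\mid z)h(y),\qquad z=(x,u)\in d .
\]
At pairs outside $d$ the two sides differ by at most $C$, and such pairs are used at most $C\rho/b_i$ times in expectation. Summing over the stretch and applying optional stopping gives \eqref{eq:first}.
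\end{proof}

\subsection{Relative Error of the Frequencies}

The regime, the state and the controller's memory form a finite Markov chain. Fix $x_0\in S$. From any configuration, the following has positive probability: the regime moves to $1$ and stays there, a new phase begins, $d$ is followed to $x_0$, and the timer fires. So the chain has a single recurrent class. The empirical frequencies therefore converge almost surely to some $m(\xi)\in\cP(Q)$, which is continuous in $\xi$.

\begin{lemma}\label{lem:rel}
For large $K$ and all $\xi\in\mathcal B$, we have $|m(\xi)-\xi|\le C\rho\mu$.
\end{lemma}

\begin{proof}
We divide time into three classes. In each, a long-run frequency is a rate of occurrence multiplied by a mean count.

\emph{Step 1: Overhead.} Call a phase \emph{good} if the regime at its first step equals the estimate. By (F1), a phase fails to be good with conditional probability at most $\ep n_0+\ep\le C\eta$. By Lemma~\ref{lem:stretch}, a cycle of Steps 1--4 has conditional mean length at least $1/(C\ep)$, so cycles begin at rate at most $C\ep$. Every phase has conditional mean length at most $1/\ep$. Identification and bad phases thus occupy a fraction $O(\eta)$ of time.

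\emph{Step 2: First stretches of good phases.} Write $\alpha_ib_i$ for the rate of good phases with estimate $i$. Their first stretches lie in regime $i$, so $\alpha_i(1-b_i)\le\pi_i$. Hence $\alpha_i\lambda_{i,d}\le Ct_{i,d}$ by \eqref{eq:weight}. Use \eqref{eq:first}, \eqref{eq:floor}, and \eqref{eq:guardd} for the trivial path. These stretches contribute to $m_i(w)$ the amount
\[
\sum_d\alpha_i\lambda_{i,d}\big[\nu^{i,d}(w)+O(\ep+\rho f^{i,d}(w))\big]
=\frac{\alpha_i}{\pi_i}\,\xi^0_i(w)+O(\rho\mu_i(w)).
\]

\emph{Step 3: Later stretches of good phases.} Each begins with a switch, so the terms $C\Lambda$ in Lemma~\ref{lem:stretch}(c) contribute $O(\eta)$ in total. For the other terms, fix $(i,d)$ and define a matrix $\Gamma$ by $\Gamma_{jj'}=q_{jj'}T_{j'}$ for $j\ne j'$ and $\Gamma_{jj}=0$. Iterating Lemma~\ref{lem:stretch}(b) bounds their contribution to $m_j(w)$ by
\begin{equation}\label{eq:later}
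C\,t_{i,d}\,f(w)\sum_{p\ge1}(\Gamma^p)_{ij}.
\end{equation}

Since $f\ge K\eta$, we have $\Gamma_{jj'}\le C\rho$ for $j'\ne i$, while $\Gamma_{ji}\le1$. Two consecutive steps of a walk cannot both enter $i$, so the entries of $\Gamma^2$ are $O(\rho)$. The closed walks of positive length at any regime therefore have total weight $O(\rho)$. For $j=i$, this and \eqref{eq:guardd} bound \eqref{eq:later} by $C\rho\mu_i(w)$.

For $j\ne i$, erasing loops bounds the sum in \eqref{eq:later} by $C$ times the total weight of the paths from $i$ to $j$. On such a path the $k$th factor satisfies
\[
\Gamma_{i_{k-1}i_k}\le C\max\Big\{\rho\,\frac{Kq_k}{f(D_k)},\ \eta\Big\}\le1 .
\]
If the first term is the larger for every $k$, then \eqref{eq:guardd} bounds the contribution of the path by $C\rho\mu_j(w)$. Otherwise its contribution is at most $C\eta$, and \eqref{eq:floor} gives the same bound.

\emph{Step 4: Normalization.} We have shown that
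\[
m_i(w)=(\alpha_i/\pi_i)\,\xi_i^0(w)+O(\rho\mu_i(w)).
\]
The vectors $m_i$, $\xi^0_i$ and $\mu_i$ all have mass $\pi_i$, so $\alpha_i/\pi_i=1+O(\rho)$. The lemma follows from $\xi^0\le2\mu$ and $|\xi^0-\xi|\le C\ep$.
\end{proof}

\subsection{Removing the Bias}\label{sec:fix}

Choose $K$ so large that $C\rho\le1/2$ in Lemma~\ref{lem:rel}. For $\xi\in\mathcal B$, the array $\mu+\xi-m(\xi)$ satisfies the equations that define $\cP(Q)$. It differs from $\mu$ by at most $\mu/2$, so it is positive and belongs to $\mathcal B$. By Brouwer's theorem, this continuous map of $\mathcal B$ into itself has a fixed point. At that point $m(\xi)=\mu$, which proves Theorem~\ref{thm:main}(b). \qed

\section{Solving the Constrained MDP}

\subsection{Uniform Bounds on the Optimal Cost}

Adding the guard inequalities to the classical linear program gives
\[
W(Q,\gamma)=\inf\{c\cdot\mu:\ \mu\in\cP_0\cap\cC(Q),\ \beta_l\cdot\mu\le\gamma_l\text{ for }l\le L\},\qquad\inf\emptyset=\infty .
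\]

\begin{theorem}\label{thm:cost}
Under Assumption~\ref{as:main} there is $K_1$, depending only on the kernels, such that the following hold whenever $\min_i\pi_i\ge K_1\eta$.
\begin{enumerate}
\item[(a)] Every point of $\cR(Q)$ is within $K_1\ep$ of a point of $\cP_0\cap\cC(Q/K_1)$ with entries at least $\ep/K_1$.
\item[(b)] Every point of $\cP_0\cap\cC(K_1Q)$ is within $K_1\eta$ of the almost sure frequencies of a finite state controller.
\end{enumerate}
Consequently, for all $L$, all $\gamma$, and all $c,\beta_l$ with values in $[-1,1]$,
\[
W(Q/K_1,\gamma+K_1\ep)-K_1\ep\ \le\ V(Q,\gamma)\ \le\ W(K_1Q,\gamma-K_1\eta)+K_1\eta .
\]
\end{theorem}

\begin{proof}
Let $\nu_i$ be the stationary law of the uniform policy under $A^i$, and let $c_0=\min\{1/2,\min_{i,z}\nu_i(z)\}$. For $\mu\in\cP_0$ and $0<s\le\min_i\pi_i/2$, put $\mu^{[s]}_i=(1-s/\pi_i)\mu_i+s\nu_i$. Then $\mu^{[s]}\in\cP_0$ is within $2Ms$ of $\mu$, and
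\[
c_0\max(\mu,s)\le\mu^{[s]}\le2\max(\mu,s).
\]

(a) Given $m\in\cR(Q)$, choose $\mu\in\cP_0$ within $C\ep$ of it. The entries of $\mu^{[\ep]}$ are within constant factors of those of $m+\ep$. Apply Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:cone}.

(b) Given $\mu$, take $s=C_1\eta$ and choose $\mu'\in\cP(Q)$ within $C\ep$ of $\mu^{[s]}$. For a large constant $C_1$ we have $\mu'\ge K\eta$ and
\[
(c_0/2)\max(\mu,s)\le\mu'\le3\max(\mu,s).
\]
By Lemma~\ref{lem:cone}, $\max(\mu,s)\in\cC(K_1Q)$, and hence $\mu'\in\cC(KQ)$ if $K_1$ is large. Apply Theorem~\ref{thm:main}(b).

For the cost bounds, note that any limit point of a feasible controller satisfies the constraints and has cost at most the upper limit in \eqref{eq:problem}.
\end{proof}

\subsection{Computation by Linear Programming}

The set $\cC(Q)$ need not be convex. It can nevertheless be searched by linear programs, at the price of another constant factor in the rates. Let $\Pi\subset\cP_0$ be a polytope, for example the set cut out by the constraints and a bound on the cost. Let $N=M|\Z|$.

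\begin{proposition}\label{prop:lp}
With $O(N^2\Lambda)$ linear programs over $\Pi$ with box constraints, and $O(N^3\Lambda)$ shortest path computations, one can either find a point of $\Pi\cap\cC(Q/(4N^2))$ or certify that no $\mu\ge\ep$ lies in $\Pi\cap\cC(Q)$. The implied constants are absolute.
\end{proposition}

\begin{proof}
Maintain a cap $\bar\mu$, initially $1$. In each round, compute for every coordinate $e$
\[
a_e=\max\{\mu_e:\mu\in\Pi,\ \ep\le\mu\le\bar\mu\}.
\]
If this set is empty, stop with the negative answer. Otherwise test, for each $e=(i,z)$, whether \eqref{eq:guard} has a witness with $a_e/2$ in place of $\mu_i(z)$ on the left and the array $a$ on the right.

If the test fails at $e$, every $\mu\in\cC(Q)$ with $\mu\le a$ has $\mu_e<a_e/2$. Set $\bar\mu_e=a_e/2$ and repeat. No candidate is lost, and there are $O(N\Lambda)$ rounds.

If all tests pass, output the average $\mu$ of the $N$ maximizers. It satisfies $a/N\le\mu\le a$. Dividing each witness by $2N$ away from $z$ shows, as in Lemma~\ref{lem:cone}, that $\mu\in\cC(Q/(4N^2))$.

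To run a test, iterate \eqref{eq:T} from the constant $1$, with array $a$, $t=a_e/2$ and $\kappa=1$. The test passes exactly when the limit equals $1$ at $z$. Since $a/t\ge2\ep$, all iterates are at least $\ep$. Each iteration is therefore a shortest path problem with nonnegative lengths $\log(f(D_k)/q_k)$. As in \eqref{eq:order}, a minimizing path for $w$ at the limit involves only pairs with smaller limiting values. By induction in that order, the limit is reached after $|\Z|$ iterations.
\end{proof}

\subsection{Control without Knowledge of the Parameters}

The next result uses a switching search in the spirit of \cite{Mar}.

\begin{proposition}\label{prop:free}
Let $c$ and $\beta_l$ depend on $z$ only, and fix thresholds $v$ and $\gamma$. There is a controller, not depending on $M$, $Q$ or the kernels, with the following property. If some $\mu$ satisfying the hypotheses of Theorem~\ref{thm:main}(b) has $c\cdot\mu<v$ and $\beta_l\cdot\mu<\gamma_l$ for all $l$, then almost surely the upper limits of the sample averages of $c$ and $\beta_l$ are at most $v$ and $\gamma_l$.
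\end{proposition}

\begin{proof}
List the finite state controllers with rational probabilities, each infinitely often. Run the $k$th until one of the sums of $c-v$ or $\beta_l-\gamma_l$, counted from its start, exceeds $k$. Then move to the next.

A small rational perturbation of the controller of Theorem~\ref{thm:main}(b), with the same zero probabilities, still has a single recurrent class and meets the thresholds strictly. Under it all the sums tend to $-\infty$ almost surely, from each of the finitely many initial regimes and states. For large $k$ it is therefore abandoned with conditional probability at most $1/2$. Hence almost surely some trial lasts forever, and then all the sums are bounded above.
\end{proof}

\section{Tracking Loss under Slow Switching}

In this section $Q=\ep G$, where $G$ is a fixed irreducible generator with $\max_i|G_{ii}|=1$. The data $c,\beta,\gamma$ are fixed, and constants may depend on all of these. Let
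\begin{equation}\label{eq:LP}
V_0=\min\{c\cdot\mu:\mu\in\cP_0,\ \beta_l\cdot\mu\le\gamma_l\text{ for }l\le L\}.
\end{equation}
The \emph{tracking loss} is $V(\ep G,\gamma)-V_0$. Let $F$ be the set of minimizers of \eqref{eq:LP}, with vertices $v^1,\dots,v^J$ and supports $E_1,\dots,E_J$.

Call an array $\psi$ with entries in $[0,1]$ \emph{admissible} if for each $(i,z)$ there is $\varphi:\Z\to[0,1]$ with $\varphi(z)=1$ and
\begin{equation}\label{eq:trop}
\varphi(w)\le1+\psi_i(z)-\psi_j(w)+\sum_{k=1}^p\varphi(D_{i\,i_k})
\end{equation}
for all $w$, all $j$ and all paths from $i$ to $j$. For any $s\in(0,1)$, this says that the array $s^\psi$ satisfies the guard inequalities with every positive rate replaced by $s$. To see this, put $f=s^{1-\varphi}$ and note that negative values of $\varphi$ can be raised to $0$.

For $y\in[0,1]^J$ and each coordinate $e=(i,z)$, define $\psi_e(y)=\min(\{1\}\cup\{y_k:e\in E_k\})$. Let
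\begin{equation}\label{eq:sigma}
\sigma=\min\Big\{\min_ky_k:\ \psi(y)\text{ is admissible}\Big\}.
\end{equation}
The choice $y\equiv1/2$ is admissible, with $\varphi=1/2$ away from $z$, so $\sigma\le1/2$. The minimum exists by compactness. It depends only on the supports $E_k$, the sets $D_{ij}$ and the graph of $G$.

\begin{theorem}\label{thm:exp}
Suppose Assumption~\ref{as:main} holds and some point of $\cP_0$ satisfies all the constraints strictly. Then one of the following holds as $\ep\to0$.
\begin{enumerate}
\item[(a)] $\sigma=1/r$ for an integer $r\ge2$, and $V(\ep G,\gamma)-V_0=\Theta(\ep^{1-1/r})$.
\item[(b)] $\sigma=0$, and $|V(\ep G,\gamma)-V_0|=O(\ep\log(1/\ep))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Rounding preserves admissibility.} For $x\in[0,1]$, let $x^*$ be the largest element of $\{0,1,\frac12,\frac13,\dots\}$ not exceeding $x$. We show that $\psi^*$ is admissible whenever $\psi$ is.

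Fix $(i,z)$ and put $a_e=1+\psi_i(z)-\psi_e\ge0$. Let $\widehat T\varphi(w)$ be the minimum of $1$ and the right sides of \eqref{eq:trop}. A suitable $\varphi$ exists exactly when $(\widehat T^k1)(z)\ge1$ for every $k$.

The expression $(\widehat T^k1)(z)$ is built from the $a_e$ and the constant $1$ by minima, maxima and sums. Distribute the sums over the minima and maxima. The condition becomes a fixed combination, by ``and'' and ``or'', of statements that a sum is at least $1$. Those containing the constant $1$ are always true. The others read $a_{e_1}+\dots+a_{e_n}\ge1$, with repetitions allowed, that is,
\begin{equation}\label{eq:atom}
n\,\psi_i(z)\ge1-\sum_{k=1}^n(1-\psi_{e_k}).
\end{equation}

Suppose $\psi$ satisfies \eqref{eq:atom}, and let $x$ be the right side evaluated at $\psi^*$. Then $n\psi_i(z)\ge x$. If two of the $\psi^*_{e_k}$ differ from $1$, both are at most $1/2$, so $x\le0$. Otherwise $x$ is zero or a unit fraction $1/n'$. In the last case $\psi_i(z)\ge1/(nn')$, and hence $\psi^*_i(z)\ge1/(nn')$. So $\psi^*$ satisfies \eqref{eq:atom} in every case, and it is admissible.

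Rounding is monotone, so $\psi(y)^*=\psi(y^*)$. Minimality in \eqref{eq:sigma} then gives $\sigma=\sigma^*$.

\emph{Step 2: Lower bound.} Let $m\in\cR(\ep G)$ satisfy the constraints, and put $\delta=\max(\ep,c\cdot m-V_0)$. We may assume $\delta\le1$. Hoffman's bound \cite{Hof} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Together with Lemma~\ref{lem:near}, it gives a point $\sum_k\omega_kv^k\in F$ within $C\delta$ of $m$. In particular, $c\cdot m\ge V_0-C\ep$.

Put $\omega_k'=\max(\delta,\omega_k/\max_{k'}\omega_{k'})$ and $\mu_e=\max(\{\delta\}\cup\{\omega'_k:e\in E_k\})$. This array is within constant factors of $\max(m+\ep,\delta)$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:cone}, it satisfies the guard inequalities with every positive rate replaced by $s=\ep/C$, for some $C>1$.

Define $y_k\in[0,1]$ by $s^{y_k}=s\omega_k'/\delta$. Then $(s/\delta)\mu=s^{\psi(y)}$, so $\psi(y)$ is admissible. Since $\max_k\omega_k'=1$, we get $s/\delta\le s^\sigma$, or $\delta\ge s^{1-\sigma}$. If $\sigma>0$, this exceeds $\ep$ for small $\ep$, and so it bounds $c\cdot m-V_0$ from below.

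\emph{Step 3: Upper bound.} Let $y$ attain \eqref{eq:sigma}. Let $\mu^\circ\in\cP_0$ be strictly feasible with positive entries; it is obtained by mixing a strictly feasible point with a little of the uniform policy. For large constants $C_2,C_3$, put
\[
s=C_2\ep,\qquad \omega_k=s^{y_k-\sigma},\qquad \delta=\max(s^{1-\sigma},C_3\eta),\qquad
\mu=\frac{\sum_k\omega_kv^k+\delta\mu^\circ}{\sum_k\omega_k+\delta}.
\]
The entries of $\mu$ are within factors of those of $\max(s^{\psi(y)-\sigma},\delta)$ that do not depend on $C_2$ or $C_3$. The latter array lies in $\cC(sG)$. By Lemma~\ref{lem:cone}, $\mu\in\cC(K_1\ep G)$ when $C_2$ is large. Also $c\cdot\mu\le V_0+2\delta$, and $\beta_l\cdot\mu\le\gamma_l-\delta/C\le\gamma_l-K_1\eta$ when $C_3$ is large. Theorem~\ref{thm:cost} gives $V(\ep G,\gamma)\le V_0+O(\delta)$.
\end{proof}

A constrained MDP has an optimal policy with at most $L$ randomizations \cite{Ross,Alt}. When the optimum is unique, this count limits the exponent. Let $\Z_i$ be the support of the optimum in regime $i$. Call a nontrivial path $i_0,\dots,i_p$ \emph{silent} if $D_{i_0i_k}\cap\Z_{i_0}=\emptyset$ for all $k$, and \emph{harmful} if $\Z_{i_0}\not\subset\Z_{i_p}$. Let $h$ be the least length of a silent harmful path, with $h=\infty$ if there is none.

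\begin{corollary}\label{cor:L}
Under the hypotheses of Theorem~\ref{thm:exp}, suppose \eqref{eq:LP} has a unique solution. Then $\sigma=1/(h+1)$. If $h<\infty$, then $h\le L+1$. For every $L$, each of the exponents $\frac12,\frac23,\dots,\frac{L+1}{L+2}$ occurs.
\end{corollary}

\begin{proof}
Here $\psi$ equals a scalar $y$ on the support and $1$ elsewhere. For $z\notin\Z_i$, the function $\varphi\equiv1$ satisfies \eqref{eq:trop}. For $z\in\Z_i$, the trivial path forces $\varphi\le y$ off $\Z_i$. A shortest silent harmful path, with $z\in\Z_{i_0}\setminus\Z_{i_h}$, therefore forces $1\le(h+1)y$. Conversely, if this inequality holds or $h=\infty$, then $\varphi=1$ on $\Z_i$ and $\varphi=y$ elsewhere satisfies \eqref{eq:trop}. So $\sigma=1/(h+1)$.

The optimum is a vertex, so it has at most $M|S|+L$ positive entries. By irreducibility, $|\Z_i|\ge|S|$ for each $i$. On a shortest silent harmful path, minimality gives $\Z_{i_0}\subset\Z_{i_k}$ for $0<k<h$. Each inclusion is strict. Otherwise, since all kernels on the path agree on $\Z_{i_0}$, the tail $i_k,\dots,i_h$ would be a shorter silent harmful path. Thus $h-1$ regimes have $|\Z_i|>|S|$, and $h-1\le L$.

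For attainment, take regimes $0,\dots,L+1$ on a directed cycle with unit rates. There is one decision state, with actions $0,\dots,L+1$. It leads to a success state or a failure state, each of which has a single action and returns to the decision state. Failure costs $1$, and the other states cost $0$. Action $0$ succeeds with probability $1/2$. Action $u\ge1$ succeeds with probability $3/4$ in regime $u$ and $1/4$ otherwise. For $1\le l\le L$, limit the frequency of action $l$ to some $\gamma_l\in(0,1/(2L+4))$.

The unique optimum uses action $0$ in regime $0$, actions $0$ and $l$ in regime $l$ for $1\le l\le L$, and action $L+1$ in regime $L+1$. Silent paths start only at $0$, and the only harmful one ends at $L+1$. So $h=L+1$. Smaller values follow by taking a smaller example and adding slack constraints.
\end{proof}

\section{Case Study: Transmission under a Quota}\label{sec:case}

A transmitter shares a channel that is free (regime 1) or busy (regime 2), with $q_{12}=q_{21}=\ep$. The state space is $\{0,1\}$, and there are three actions.
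\begin{itemize}
\item \emph{Idle} costs $0$, and the next state is uniform.
\item \emph{Send} costs $-1$ if the channel is free and $+1$ if it is busy. The next state is uniform, so the transmitter does not see the interference it causes.
\item \emph{Sense} costs $1$. The next state is $1$ with probability $3/4$ if the channel is free and $1/4$ if it is busy.
\end{itemize}
The frequency of sending may not exceed $\gamma\le1/4$. Then $V_0=-\gamma$, attained by sending with probability $2\gamma$ when the channel is free and idling otherwise.

The optimal Lagrange multiplier is $1$. At this multiplier idling is optimal in both regimes, so the unconstrained Lagrangian problem has no tracking loss. The constrained problem behaves differently.

\begin{proposition}\label{prop:case}
The following hold for small $\ep$, uniformly in $\gamma\in[\sqrt\ep\,\Lambda,1/4]$.
\begin{enumerate}
\item[(a)] $V(Q,\gamma)-V_0=\Theta(\gamma\sqrt\ep)$.
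\item[(b)] Fix $B\ge2$. Every feasible controller that never assigns probability more than $B\gamma$ to sending has cost at least $V_0+c_B\sqrt{\gamma\ep}$, where $c_B>0$.
\end{enumerate}
\end{proposition}

\begin{remark}
At $\gamma=\sqrt\ep\,\Lambda$ the two bounds are $\ep$ and $\ep^{3/4}$, up to logarithms. Part (b) applies to any feasible policy gradient tracker whose sending probability stays below a fixed multiple of the optimal value $2\gamma$, however accurate its gradient estimates are. Such a tracker must monitor the channel all the time. The controller of Sec.~\ref{sec:guide} sends in long bursts and monitors closely only during them.
\end{remark}

\begin{proof}
For a feasible $m\in\cR(Q)$, the excess cost is
\[
\delta=m(\text{sense})+2m_2(\text{send})+\big(\gamma-m(\text{send})\big).
\]
In both lower bounds we may assume $\delta\le\gamma/2$, so that $m_1(\text{send})\ge\gamma/2$.

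(a) Some sending pair has $m_1(z)\ge\gamma/4$, and $D_{12}$ consists of the sensing pairs. Theorem~\ref{thm:main}(a) gives $\kappa\ep\gamma^2/16\le(\delta+\ep)^2$. This is the lower bound, since $\gamma\sqrt\ep\ge\ep\Lambda$.

For the upper bound, let $s=C_4\gamma\sqrt\ep$. Consider the array equal to $1$ on idling pairs, $\gamma$ on sending pairs in regime 1, and $s$ elsewhere. At an entry with value $t$, take $f(z)=1$ and $f=s/t$ at the other pairs. Since $s\ge C_4\ep$ and $s^2\ge C_4\ep\gamma^2$, these witnesses place the array in $\cC(C_4Q)$.

Now choose state-independent action probabilities that give mass $s$ to sensing in each regime, $s$ to sending in regime 2, and $\gamma-2s$ to sending in regime 1. The resulting point of $\cP_0$ is within absolute constant factors of that array. It has constraint slack $s\ge C_4\eta$ and cost $V_0+5s$. For large $C_4$, Lemma~\ref{lem:cone} and Theorem~\ref{thm:cost} complete the proof.

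(b) Let $\tau=\lfloor1/(4B(\delta+\ep))\rfloor$. If $\tau=0$, the claim is immediate. Otherwise consider the event that the regime is 1 on $[n-\tau,n]$, there is no sensing in $[n-\tau,n)$, and the controller sends at time $n$. Because the sending probability is capped, its time-averaged probability is at least
\[
\gamma/2-B\gamma\tau(\delta+\ep)\ge\gamma/4 .
\]
As in Lemma~\ref{lem:paste}, paste in a single switch to regime 2 at any of the $\tau$ possible times. Each such regime path is at least $\ep$ times as likely as the constant one. Hence
\[
\delta\ge m_2(\text{send})\ge\frac{\ep\tau\gamma}4\ge\frac{\ep\gamma}{32B(\delta+\ep)} .
\]
Since $\ep=o(\sqrt{\gamma\ep})$, the claim follows.
\end{proof}

\section{Conclusions and Extensions}

For ergodic MDPs with finitely many distinct hidden regimes, none of them too rare, the guard inequalities describe the achievable frequencies up to a constant factor in the switching rates and an additive error of order $\ep\log(e/\ep)$. They give the unavoidable part of the tracking loss for every choice of costs and constraints. They also show that tracking the optimal stationary randomized policy can be far from optimal.

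The constants are not sharp. Our $1/\kappa$ is exponential in $|\Z|$, and $K$ grows when two rows $A^i(\cdot\mid z)$ and $A^j(\cdot\mid z)$ are close but unequal. A description that is uniform over such weakly informative pairs remains open. So do the unichain case with transient states, and a model-free version of the inner bound with a useful learning time.

\end{document}
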